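\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Two Horizons Nearly Suffice: Minimax Tubes from Integral Conformal Scores in Two or More Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

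\begin{document}
\maketitle

\begin{abstract}
Integral non-conformity scores let an adaptive controller quantify its model error without measuring state derivatives. The recorded trajectory supplies such a score for every window length; however, staggered integral online conformal prediction calibrates only one. We ask how many are worth calibrating. We study the smallest tube that a causal compensator of bounded Euclidean magnitude can guarantee when all that is known about an $n$-dimensional disturbance is that its scores obey fixed thresholds at $m$ horizons. For $n\ge2$, the best two thresholds certify a tube within a factor $O(1+(\log m)/n)$ of the optimum, with the same magnitude bound. A weighted sum of two moving averages achieves this, and the factor is tight in the worst case, up to absolute constants. When the horizons are all $N$ window lengths of a sampled history, the tight order is $1+(\log\log N)/n$. In contrast, one horizon can lose an unbounded factor in every dimension, and for scalar disturbances so can two horizons out of three.
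\end{abstract}

\section{Introduction}
A robust safety-critical controller pays for uncertainty in two ways: it reserves control authority, and it keeps a tube of clearance around its plan. Online conformal prediction (OCP) sizes such margins from streaming data, with long-run coverage for arbitrary bounded score sequences~\cite{gibbs,angelopoulos,dixit}. For continuous-time adaptive systems, Cherenson and Panagou~\cite{siocp} introduced staggered integral OCP (SI-OCP). Its score is the largest norm of the integrated model residual over the sub-intervals of a rolling window, and a known Lipschitz constant converts the calibrated threshold into a pointwise margin. Other recent work analyzes delayed feedback~\cite{elhalabi}, multi-step calibration rates~\cite{he}, and the allocation of risk along a tube~\cite{calafiore}.

However, SI-OCP uses \textbf{a single window length}. Its history stack also determines the score at every shorter length, and these scores carry different information. Short windows limit bursts, while long windows limit drift. Under a union bound, each calibrated score consumes part of the miscoverage budget, so it matters how many of them a controller can put to use.

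For scalar signals, this is a familiar question in network calculus. The worst-case backlog is determined by the envelope of the cumulative arrivals~\cite{cruz}, and the benefit of describing that envelope by several rate--interval pairs or leaky buckets has been studied on video traces~\cite{dbind,wrege}. Vector signals raise a second difficulty, since the controller must also \textbf{anticipate a direction}. Rote~\cite{rote} showed that bounded sensing errors let an evader escape an equally fast pursuer in the Euclidean plane, though not under a polyhedral norm; see also~\cite{klein}. Causal tracking of a given Gaussian process has been studied as well~\cite{lifshits}, including by mixtures of moving averages~\cite{autran}. To our knowledge, the optimal tube for a general family of integral bounds has not been determined in any dimension above one.

In this paper, we show that \textbf{two horizons nearly suffice} for vector disturbances. The results concern fixed thresholds, Euclidean norms, and disturbances with no known derivative bound. Our contributions are: 1) for $n\ge2$ and any $m$ thresholds, we prove that a compensator built from two of them is within a factor $O(1+(\log m)/n)$ of the best causal nonlinear compensator that uses them all; 2) we construct thresholds for which this factor is necessary, and we obtain the tight order $1+(\log\log N)/n$ for a history stack of $N$ sampling intervals; and 3) we show that no such bound holds for one horizon, or for two horizons when $n=1$.

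\section{Problem Formulation}
Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

\subsection{System Dynamics}
As in~\cite{siocp}, write the adaptive system as
\begin{equation}
\dot x=f_{\rm nom}(x,u,\hat\theta)+d(t),\qquad x(t)\in\R^n,
\end{equation}
where $f_{\rm nom}$ includes the learned model. The residual $d$ is measurable, locally bounded, and zero for $t<0$. State measurements determine the cumulative residual
\begin{equation}
z(t)=\int_0^t d(s)\,ds=x(t)-x(0)-\int_0^t f_{\rm nom}\,ds .
\end{equation}

\subsection{Integral Scores}
The score of~\cite{siocp} at horizon $T$ is
\begin{equation}
S_T(t)=\sup_{t-T\le\tau_1\le\tau_2\le t}\|z(\tau_2)-z(\tau_1)\|.
\end{equation}

\begin{definition}[Certificates]
A certificate is a pair $(T,q)$ of positive numbers. Given a finite nonempty family $\Q=\{(T_i,q_i)\}$, a disturbance is admissible if $S_{T_i}(t)\le q_i$ for all $i$ and $t$.
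\end{definition}

\subsection{Causal Compensation}
Certificates alone do not bound $\|d(t)\|$. They do allow $d$ to be split into a bounded part and the derivative of a bounded offset.

\begin{definition}[Minimax Tube Radius]
A compensator with margin $v\ge0$ chooses $w(t)$, with $\|w(t)\|\le v$, as a Borel function of $t$ and the path of $z$ up to time $t$. Its error is
\begin{equation}\label{eq:error}
\dot e=d-w,\qquad e(0)=0 .
\end{equation}
The radius $R_n(\Q,v)$ is the infimum, over compensators, of the supremum of $\|e(t)\|$ over $t\ge0$ and admissible $d$.
\end{definition}

\begin{remark}
For an integrator, $-w$ is the corrective input and $e$ is the deviation from the plan. In general, suppose $f_{\rm nom}$ is $L_f$-Lipschitz in the state. Then $\tilde x=x-e$ satisfies $\dot{\tilde x}=f_{\rm nom}(\tilde x+e,u,\hat\theta)+w$. If $\|e\|\le R$, this is the nominal system with a disturbance of norm at most $v+L_fR$. A robust controller can therefore act on $\tilde x$, with the safe set tightened by $R$. Our optimality statements concern the split~\eqref{eq:error}, and not each individual plant.
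\end{remark}

\begin{assumption}\label{ass}
Some certificate satisfies $q_i/T_i\le v$.
\end{assumption}

If this fails, a constant disturbance of norm $\min_iq_i/T_i$ gives $R_n=\infty$. Also, an arbitrarily short pulse of area $\min_iq_i$ is admissible, so
\begin{equation}\label{eq:pulse}
R_n(\Q,v)\ge\min_iq_i>0 .
\end{equation}

\subsection{Problem Statement}
We compare radii at the same margin, because $v$ may be a hard actuator limit.

\begin{problem}\label{prob}
Under Assumption~\ref{ass}, determine how large the gain from using all certificates instead of the best two,
\[
G_n(\Q,v)=\frac{\min\{R_n(\Q',v):\Q'\subseteq\Q,\ 1\le|\Q'|\le2\}}{R_n(\Q,v)},
\]
can be in terms of $n$ and the number of horizons.
\end{problem}

\section{Near-Optimal Tubes with Two Horizons}
For a probability vector $\lambda$, consider the compensator
\begin{equation}\label{eq:comp}
w(t)=\sum_i\lambda_i\,\frac{z(t)-z(t-T_i)}{T_i}.
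\end{equation}
Integration gives
\begin{equation}\label{eq:e}
e(t)=\sum_i\frac{\lambda_i}{T_i}\int_{t-T_i}^t\big(z(t)-z(s)\big)\,ds,
\end{equation}
and hence
\begin{equation}\label{eq:bounds}
\|w(t)\|\le\sum_i\lambda_i\frac{S_{T_i}(t)}{T_i},\quad
\|e(t)\|\le\sum_i\lambda_iS_{T_i}(t).
\end{equation}
We choose the probability vector by the linear program
\begin{equation}\label{eq:lp}
\bar R(\Q,v)=\min_\lambda\Big\{\sum_i\lambda_iq_i:\ \sum_i\lambda_i\frac{q_i}{T_i}\le v\Big\}.
\end{equation}
There are two constraints besides nonnegativity, so an optimal vertex has at most two nonzero weights. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}[t]
\small
\caption{Two-Horizon Compensation}\label{alg}
\KwIn{Certificates $\Q$ and margin $v$.}
$\lambda\leftarrow$ an optimal vertex of~\eqref{eq:lp}\;
Discard every certificate with $\lambda_i=0$\;
\For{$t\ge0$}{
Update $z$ from the measured trajectory\;
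Output $w(t)$ from~\eqref{eq:comp} and $e(t)$ from~\eqref{eq:e}\;
}
\end{algorithm}

\begin{remark}
For two fixed horizons and fixed weights, the thresholds can be learned by the staggered update of~\cite{siocp}. Let $t_k=k\Delta t$ and $Y_{i,k}=\sup_{t\in[t_k,t_{k+P}]}S_{T_i}(t)$. When $Y_{i,k}$ is revealed, set
\[
q_{i,k+P}=q_{i,k}+\eta\big(\mathbf 1(Y_{i,k}>q_{i,k})-\alpha/2\big).
\]
If the labels and initial thresholds lie in $[0,B]$, the thresholds remain in $[-\eta,B+\eta]$. The usual telescoping argument~\cite{gibbs,angelopoulos} then shows that both labels are covered on at least $(1-\alpha)K-2P(B+\eta)/\eta$ of the first $K$ windows. On these windows, \eqref{eq:bounds} holds with $q_{i,k}$ in place of $S_{T_i}(t)$.
\end{remark}

To show that Algorithm~\ref{alg} is nearly optimal, we use a disturbance of constant magnitude whose direction wanders. It must turn enough in \emph{every} window to be admissible. Its turns must also be nearly unpredictable, or the compensator could cut the corners. For a path $p$ of unit vectors and an interval $I$, we measure turning by
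\[
V(I)=\min_{a}\int_I\|p-a\|^2dt=|I|-\frac1{|I|}\Big\|\int_Ip\,dt\Big\|^2 .
\]
This quantity is nonnegative and superadditive in $I$, its square root is a seminorm in $p$, and
\begin{equation}\label{eq:deficit}
\Big\|\int_Ip\,dt\Big\|\le|I|-\tfrac12V(I).
\end{equation}
Brownian motion occasionally turns too little, as in Chung's law of the iterated logarithm~\cite{chung}. We repair those windows with mean-zero exit jumps, analyzed through the potentials of Chacon and Walsh~\cite{chacon}. Dyadic intervals are half-open, and $I^-,I^+$ denote the left and right halves of $I$.

\begin{lemma}\label{lem:spread}
For $n\ge2$ and $m\ge1$ there is $\kappa\in(0,1]$, with $\kappa\ge c/(1+(\log m)/n)$, such that the following holds. For any set $\Hc\subset\{1,\frac12,\frac14,\dots\}$ of size at most $m$, there is a process $p$ on $[0,1]$ of unit vectors in $\R^n$ for which:

(a) $p$ is a square-integrable martingale plus an adapted process of expected total variation at most $1$;

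(b) almost surely, $V(I)\ge\kappa|I|^2$ for every dyadic interval $I$ with $|I|\in\Hc$.
\end{lemma}

\begin{proof}
Let $k=\lfloor n/2\rfloor$. We take
\[
p=k^{-1/2}(e^{\mathrm i\Phi_1},\dots,e^{\mathrm i\Phi_k})\in\mathbb C^k\subseteq\R^n
\]
for a martingale $\Phi$ in $\R^k$ that alternates between two modes.

\textbf{Step 1: Free motion.} In this mode $d\Phi=dW$, where $W$ is a standard Brownian motion in $\R^k$. For a single coordinate $e^{\mathrm iW_1}$ on an interval of length $\ell\le1$, the ratio $V/\ell^2$ has the law of
\[
\min_a\int_0^1\Big|\frac{e^{\mathrm i\sqrt\ell\,W_1(t)}-1}{\sqrt\ell}-a\Big|^2dt .
\]
Almost surely, this extends to a continuous positive function of $\ell\in[0,1]$. Hence there is an absolute constant $c_0\in(0,1/128]$ such that $\Pr(V<2c_0\ell^2)\le2^{-10}$ for all $\ell\le1$. For $p$ itself, $V$ is the average of $k$ independent copies. If the average is below $c_0\ell^2$, at least half of the copies are below $2c_0\ell^2$. Free motion therefore satisfies
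\begin{equation}\label{eq:small}
\Pr(V<c_0\ell^2)\le2^k2^{-5k}=16^{-k}.
\end{equation}
Let $L\ge4$ be the least power of two with $2^{kL/4}\ge64m^3L/c_0$. Then $L\le C(1+(\log m)/n)$. Set
\[
\kappa=c_0/(32L),\qquad\beta=2^{-kL/2}.
\]

\textbf{Step 2: Forced motion.} This mode runs on a dyadic interval $J$ with $2|J|\in\Hc$. All coordinates of $\Phi$ receive the same increment $\psi$, so $V$ can be computed from the scalar path $e^{\mathrm i\psi}$. We use the lengths $h\in\Hc$ with $h<|J|$, together with $h=|J|$. There are at most $m$ of them. Assign them the radii
\begin{align*}
\rho_h&=4\sqrt{\kappa h}\quad(h<|J|),\\
\rho_{|J|}&=4\sqrt{\kappa/|J|}\,\min\{2L|J|,1\}.
\end{align*}
Then $\rho_h\le8L\sqrt{\kappa h}$ for every $h$. A geometric sum and $\min\{s,1\}\le\sqrt s$ give $\sum_h\rho_h\le2\sqrt{c_0}\le\frac12$.

For each dyadic $I\subseteq J$ with one of these lengths $h$, let $a_I$ be the mean of $e^{\mathrm i\psi}$ on $I^-$. During $I^+$, forbid the open set $O_I\subset\R$ of phases at distance less than $\rho_h$ from $\arg a_I$ modulo $2\pi$, with $\arg0=0$. The union of the sets forbidden at any time has measure at most $1$ per period. Whenever $\psi$ lies in this union, it jumps to one of the two endpoints of its component, with probabilities that make the mean jump zero. Otherwise $\psi$ is constant. Jumps occur only at finitely many deterministic times, so $\psi$ is a bounded martingale.

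On $I^+$ we have $|e^{\mathrm i\psi}-a_I|\ge\sin\rho_h\ge\rho_h/2$. For any $a$, Jensen's inequality on $I^-$ gives
\begin{align*}
\int_I|e^{\mathrm i\psi}-a|^2&\ge\int_{I^+}\big(|a_I-a|^2+|e^{\mathrm i\psi}-a|^2\big)\\
&\ge\tfrac12\int_{I^+}|e^{\mathrm i\psi}-a_I|^2\ge h\rho_h^2/16 .
\end{align*}
Thus (b) holds for all $I\subseteq J$, and
\begin{equation}\label{eq:extra}
V(J)\ge\kappa\min\{2L|J|,1\}^2 .
\end{equation}

We next bound the expected sum $Z$ of the squared jumps, conditioning throughout on the past at the start of $J$. At a possible jump time $t$, put
\[
g_t(y)=\E\big[|\psi_t-y|\,\big|\,\text{past}\big]-|\psi_{t-}-y| .
\]
This function is nonnegative and vanishes outside the forbidden union. Its integral is the conditional variance of the jump. Consequently,
\[
Z\le\sum_I\E\int_{O_I}\sum_{t\in I^+}g_t(y)\,dy .
\]
Let $\psi_I$ be the phase just before $I^+$, and let $\zeta_I$ be the sum of the jumps in $I^+$. The set $O_I$ is known before these jumps. By telescoping and the martingale property, the inner sum can be replaced by
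\[
|\psi_I+\zeta_I-y|-|\psi_I-y|-\operatorname{sgn}(\psi_I-y)\zeta_I .
\]
This is at most $2|\zeta_I|$ and vanishes unless $y$ lies between $\psi_I$ and $\psi_I+\zeta_I$. That interval meets $O_I$ in measure at most $2\rho_h(1+|\zeta_I|/(2\pi))$. So $I$ contributes at most $4\rho_h\E|\zeta_I|+\rho_h\E\zeta_I^2$. For each $h$, orthogonality gives $\sum_{|I|=h}\E\zeta_I^2\le Z$. By Cauchy--Schwarz,
\[
Z\le\sum_h\rho_h\big(4\sqrt{|J|Z/h}+Z\big)\le32mL\sqrt{\kappa|J|Z}+\tfrac Z2 .
\]
It follows that
\begin{equation}\label{eq:cost}
Z\le4096\,m^2L^2\kappa|J|\le m^2L|J| .
\end{equation}

\textbf{Step 3: Switching.} Test each dyadic $I$ with $|I|\in\Hc$ at its midpoint, unless $I$ is contained in a forced interval. The test fails if $V(I^-)<\kappa|I|^2$, and in that case $I^+$ is declared forced. Outside forced intervals, use free motion. The forced intervals are disjoint, and whether a dyadic interval lies in one is known at its left endpoint. Property (b) follows from the tests, Step 2, and~\eqref{eq:extra}.

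\textbf{Step 4: Tests rarely fail.} We claim that a tested interval $I$ fails with probability at most $\beta$, given the past at its left endpoint. We use induction on $h=|I|$. Divide $I^-$ into $L$ cells of length $\ell=h/(2L)$. If a cell lies in a forced interval $J$, then $J\subseteq I^-$ and $|J|\ge\ell$. By~\eqref{eq:extra}, the test is then passed.

Now let $K$ be a cell not contained in a forced interval, and condition on the past at its left endpoint. By induction, the forced intervals inside $K$ have expected total length at most $m\beta\ell$. (For the smallest $h$ there are none.) Let $p^0$ be the free motion on $K$ with the same starting point and the same $W$. The difference of the two phase vectors is a martingale, so~\eqref{eq:cost} gives
\[
\E\int_K\|p-p^0\|^2dt\le(1+m^2L)m\beta\ell^2\le2m^3L\beta\ell^2 .
\]
By Markov's inequality, this integral exceeds $c_0\ell^2/4$ with probability at most $8m^3L\beta/c_0\le\sqrt\beta/8$. Combining this with~\eqref{eq:small} and the seminorm property,
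\[
\Pr\big(V(K)<c_0\ell^2/4\big)\le16^{-k}+\sqrt\beta/8\le2^{-k}/4 .
\]
Since $(L/2)\,c_0\ell^2/4=\kappa h^2$, a failed test requires at least $L/2$ such cells with $V(K)<c_0\ell^2/4$. By successive conditioning and a union bound, this has probability at most $2^L(2^{-k}/4)^{L/2}=\beta$. The claim follows.

Finally, $p$ has drift $-p/2$ during free motion. At a mean-zero phase jump $\zeta$, the conditional mean of the jump of $p$ has norm at most half the conditional variance of $\zeta$. The forced intervals have expected total length at most $m\beta$. By~\eqref{eq:cost}, the drift of $p$ has expected total variation at most $\frac12+\frac12m^3L\beta\le1$. This proves (a).
\end{proof}

We can now compare Algorithm~\ref{alg} with every causal compensator.

\begin{theorem}\label{thm:two}
Let Assumption~\ref{ass} hold, and let $m\le|\Q|$ be the number of octaves $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain a horizon of $\Q$.

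(i) For every $n\ge1$, Algorithm~\ref{alg} has margin $v$ and guarantees $\|e\|\le\bar R(\Q,v)$ using at most two certificates.

(ii) For every $n\ge2$,
\[
G_n(\Q,v)\le\frac{\bar R(\Q,v)}{R_n(\Q,v)}\le C\Big(1+\frac{\log m}{n}\Big).
\]

(iii) For fixed $\Q$ and $v$, we have $\bar R(\Q,v)\le8R_n(\Q,v)$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
Part (i) follows from~\eqref{eq:bounds}, and it gives the first inequality in (ii). By linear programming duality, there is $\nu\ge0$ such that
\[
q_i(1+\nu/T_i)\ge\bar R+\nu v\quad\text{for all }i .
\]
If $\nu=0$, then~\eqref{eq:pulse} gives $R_n\ge\bar R$ and we are done. Otherwise, take $\nu$ as the unit of time and $\bar R+\nu v$ as the unit of length. In these units,
\begin{equation}\label{eq:normal}
q_i\ge\frac{T_i}{1+T_i},\qquad\bar R=1-v .
\end{equation}

\textbf{Part (ii).} Take $\kappa$ from Lemma~\ref{lem:spread} with $2m$ in place of $m$, and put $\tau=\kappa/128$. For each $T_i\le2\tau$, let $h_i$ be the power of two with $T_i/8<\tau h_i\le T_i/4$. There are at most $2m$ distinct $h_i$. Let $p$ be the corresponding process, and set $d(t)=p(t/\tau)$ on $[0,\tau]$ and $d=0$ afterwards.

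To check admissibility, it suffices to consider intervals $E\subseteq[0,\tau]$ with $|E|\le T_i$. If $T_i>2\tau$, then $|E|\le\tau\le q_i$. If $T_i\le2\tau$ and $|E|\le T_i/2$, then again $|E|\le q_i$. In the remaining case, $E$ contains $\tau I$ for a dyadic $I$ of length $h_i$. Then~\eqref{eq:deficit} gives
\[
\Big\|\int_Ed\,dt\Big\|\le T_i-\tfrac12\tau\kappa h_i^2\le T_i-T_i^2\le q_i .
\]

Suppose a compensator guarantees $\|e\|\le R$. The process $e$ is adapted, continuous, and of finite variation. Writing $\tilde p(t)=p(t/\tau)$, integration by parts and Lemma~\ref{lem:spread}(a) yield
\begin{align*}
R\ge\E\ip{\tilde p(\tau)}{e(\tau)}
&=\E\!\int_0^\tau\!\ip{\tilde p}{\tilde p-w}\,dt+\E\!\int_0^\tau\!\ip{e}{d\tilde p}\\
&\ge(1-v)\tau-R .
\end{align*}
Therefore $R\ge\kappa\bar R/256$, which proves (ii).

\textbf{Part (iii).} Let $p$ be the spherical Brownian motion
\[
dp=-7p\,dt+\sqrt{14/(n-1)}\,(\mathrm{Id}-pp^\top)\,dW,
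\]
and let $d=p$ on $[0,\frac13]$ and $d=0$ afterwards. The inner product $\ip{p(t)}{p(s)}$ has mean $e^{-7|t-s|}$ and variance at most $1/(n-1)$. Hence, in probability and uniformly over intervals $E\subseteq[0,\frac13]$,
\[
\Big\|\int_Ep\,dt\Big\|^2\to\tfrac2{49}\big(7h-1+e^{-7h}\big),\qquad h=|E| .
\]
The function $s^2/2-(1+s/3)(s-1+e^{-s})$ vanishes with its derivative at $0$, and its second derivative is $(1-(1+s)e^{-s})/3>0$ for $s>0$. So for $0<h\le\frac13$, the limit is strictly less than
\[
h^2/(1+7h/3)\le h^2/(1+h)^2 .
\]
The limit increases with $h$, and $\Q$ is finite. By~\eqref{eq:normal}, $d$ is admissible with probability tending to one.

For any compensator, $y(t)=\E\ip{p(t)}{e(t)}$ satisfies $\dot y\ge1-v-7y$. Thus $\E\|e(\frac13)\|\ge(1-e^{-7/3})\bar R/7$. On every path, $\|e(\frac13)\|\le1$. Since $(1-e^{-7/3})/7>1/8$, part (iii) follows.
\end{proof}

\section{The Value of Additional Horizons}
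We now show that the factor in Theorem~\ref{thm:two}(ii) is necessary. The reason is that a martingale pays extra quadratic variation for every scale at which it is required to keep moving. We prove a pathwise form of this fact. Its use of stepwise integrands at crossing times follows game-theoretic probability~\cite{vovk}.

Let $X$ be a continuous path in $\R^n$ on a compact parameter interval, equipped with a continuous nondecreasing clock. The clock may stand still while $X$ moves. Given $\vartheta\le\frac18$ and an integer $M$, let
\[
r_j=\vartheta^{M-j}/8,\qquad0\le j\le M .
\]
Cut the path into consecutive \emph{episodes} as follows. A level-$0$ episode ends when $X$ first reaches distance $r_0$ from the episode's start. A level-$j$ episode is a run of level-$(j-1)$ episodes, ending with the first whose endpoint is at distance at least $r_j$ from the start of the run. By induction, a level-$j$ episode stays within $2r_j$ of its start. Call the path \emph{restless} if, for $1\le j\le M$, the clock advances by at most $r_j^2$ in every level-$j$ episode.

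\begin{lemma}\label{lem:episodes}
For $n\ge2$ and $\Lambda\ge1$, one can choose $M$ and a power of two $\vartheta\le\frac18$, with $M,1/\vartheta\le e^{Cn\Lambda}$, so that the following holds. On restless paths there is a nonanticipating Borel integrand $g$, constant on level-$0$ episodes and with $\|g\|\le\frac12$, such that
\begin{equation}\label{eq:episode}
\|\Delta\|^2\ge\int\ip{g}{dX}+\frac\Lambda2\,s
\end{equation}
on each completed level-$M$ episode. Here $\Delta$ is the episode's displacement and $s$ is its clock increment.
\end{lemma}

\begin{proof}
Set $b=n(n+1)2^{n+1}$ and
\[
\omega=\frac{e^{-8n\Lambda}}{4\Lambda b(33n^2)^2},\quad
\gamma=\frac{\omega e^{-8n\Lambda}}2,\quad M=\Big\lceil\frac\Lambda\gamma\Big\rceil .
\]
Let $\vartheta$ be the largest power of two not exceeding $\gamma/(4\Lambda)$. These choices have the required size.

For $A\succ0$, define $F(A)=(\tr A^{-n})^{-1/n}$. We prove by induction on $j$ that, for every $A\succ0$, there is an integrand on a level-$j$ episode with $\|g\|\le4r_j\|A\|$ and
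\begin{equation}\label{eq:ind}
\Delta^\top A\Delta\ge\int\ip{g}{dX}+\Lambda_jF(A)\,s,
\end{equation}
where $\Lambda_j=\min\{j\gamma,\Lambda\}$. The lemma is the case $j=M$ and $A=\mathrm{Id}$, since $n^{-1/n}\ge\frac12$. For $j=0$, take $g=0$.

\textbf{Step 1: Perturbing the matrix.} By homogeneity, assume $F(A)=1$. Then $A\succeq\mathrm{Id}$, and $\Sigma=A^{-n-1}$ has trace at most $1$. For symmetric $H$ with $\|H\|\le\frac12$,
\begin{equation}\label{eq:F}
F(A+H)\ge1+\tr(\Sigma H)-b\|H\|^2 .
\end{equation}
Indeed, $t\mapsto\tr(A+tH)^{-n}$ has value $1$ and derivative $-n\tr(\Sigma H)$ at $0$. On $[0,1]$ we have $\|(A+tH)^{-1}\|\le2$, so its second derivative is at most $n^2(n+1)2^{n+2}\|H\|^2$. Now apply $a^{-1/n}\ge1-(a-1)/n$.

\textbf{Step 2: A potential.} Let $\chi(t)=\cos^4t$ for $|t|\le\pi/2$, and $\chi(t)=0$ otherwise. Then $\chi\in C^3$, $\chi''\ge-4\chi$, and $|\chi^{(l)}|\le4^l$ for $l\le3$. In an orthonormal eigenbasis of $A$, chosen measurably, define $\varphi(y)=\prod_i\chi(2\sqrt n\,y_i)$. We have $\varphi(0)=1$, $\varphi(y)=0$ for $\|y\|\ge1$, and
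\begin{equation}\label{eq:bump}
\tr(\Sigma\nabla^2\varphi)\ge-16n\varphi,\quad\|\nabla^l\varphi\|\le(8n)^l\quad(l\le3).
\end{equation}
Within the level-$j$ episode, let $y$ be the displacement so far divided by $r_j$. Let $\sigma\in[0,1]$ be the clock increment so far divided by $r_j^2$. Define
\[
U(y,\sigma)=y^\top Ay+\omega e^{8n\Lambda(\sigma-1)}\varphi(y).
\]
This potential starts at $2\gamma$ and ends at $\Delta^\top A\Delta/r_j^2$.

\textbf{Step 3: One sub-episode.} Suppose a level-$(j-1)$ episode starts at $(y,\sigma)$ and has increments $(\xi,\varsigma)$. Then $\|y\|<1$ and $\|\xi\|\le2\vartheta$. Put
\[
A'=\tfrac12\nabla^2U(y,\sigma)-\vartheta\,\mathrm{Id},
\]
so that $\|A'-A\|\le33n^2\omega\le\frac12$. With derivatives evaluated at $(y,\sigma)$, the increment of $U$ is at least
\begin{equation}\label{eq:taylor}
\ip{\nabla U}{\xi}+\xi^\top A'\xi+(\partial_\sigma U-\vartheta)\varsigma .
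\end{equation}
To see this, move first in space. The Taylor remainder is at most $\omega(8n)^3\|\xi\|^3/6\le\vartheta\|\xi\|^2$, and $\partial_\sigma U$ changes by at most $64n^2\Lambda\omega\|\xi\|\le\vartheta$. Then use the convexity of $U$ in $\sigma$.

Apply the induction hypothesis to $\xi^\top A'\xi$, and call its integrand $g'$. By~\eqref{eq:bump},
\[
\Lambda_{j-1}\tr\big(\Sigma(\tfrac12\nabla^2U-A)\big)+\partial_\sigma U\ge0 .
\]
Together with~\eqref{eq:F}, this bounds the resulting coefficient of $\varsigma$:
\begin{align*}
&\Lambda_{j-1}F(A')+\partial_\sigma U-\vartheta\\
&\quad\ge\Lambda_{j-1}-(\Lambda+1)\vartheta-\Lambda b(33n^2\omega)^2\ge\Lambda_{j-1}-\gamma .
\end{align*}

\textbf{Step 4: Summation.} On each sub-episode, set $g=r_j\nabla U+g'$. Then
\[
\|g\|\le3r_j\|A\|+6\vartheta r_j\|A\|\le4r_j\|A\| .
\]
Summing~\eqref{eq:taylor} and multiplying by $r_j^2$ gives
\[
\Delta^\top A\Delta\ge2\gamma r_j^2+\int\ip{g}{dX}+(\Lambda_{j-1}-\gamma)s .
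\]
Since $s\le r_j^2$, inequality~\eqref{eq:ind} follows.
\end{proof}

The next theorem solves Problem~\ref{prob} for $n\ge2$, up to absolute constants. Suprema are taken over families and margins that satisfy Assumption~\ref{ass}.

\begin{theorem}\label{thm:tight}
Let $n\ge2$.

(i) For every $m\ge2$, over families of at most $m$ certificates,
\[
c\Big(1+\frac{\log m}n\Big)\le\sup G_n\le C\Big(1+\frac{\log m}n\Big).
\]

(ii) For every $N\ge3$ and sampling period $\Delta t_d>0$, over families with horizons $\Delta t_d,2\Delta t_d,\dots,N\Delta t_d$,
\[
c\Big(1+\frac{\log\log N}n\Big)\le\sup G_n\le C\Big(1+\frac{\log\log N}n\Big).
\]
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:two}, since the horizons in (ii) occupy at most $2+\log_2N$ octaves.

For the lower bounds, fix $\Lambda\ge1$ and take $M,\vartheta$ from Lemma~\ref{lem:episodes}. Set
\[
T_j=64r_j^2\quad(1\le j\le M),\qquad\eps=T_1/32,\qquad v=1-\eps .
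\]
Let $\delta$ be the largest power of two not exceeding $\eps/\Lambda$. Each $T_j$ is a multiple of $\delta$, and $T_M=1$. Define
\[
\Q=\big\{(T,\,T/(1+T)):T\in\{\delta,T_1,\dots,T_M\}\big\}.
\]
Assumption~\ref{ass} holds because of $T_M$. Both $|\Q|$ and $\log(1/\delta)$ are at most $e^{C_1n\Lambda}$ for an absolute constant $C_1$. We will show that
\begin{equation}\label{eq:goal}
R_n(\Q,v)\le1539\,\eps/\Lambda .
\end{equation}

\textbf{Step 1: Reduction to a finite tree.} Round $z(k\delta)$ to a point $\hat z_k$ of a fixed lattice, with error at most $\delta^2/16$ and $\hat z_0=0$. Put $d_k=(\hat z_k-\hat z_{k-1})/\delta$. For an admissible disturbance and any horizon $T$ of $\Q$, every sum over $T/\delta$ consecutive indices satisfies
\begin{equation}\label{eq:window}
\Big\|\delta\sum_k d_k\Big\|\le\frac T{1+T}+\frac{\delta^2}8\le T-\frac38T^2 .
\end{equation}
In particular, $\|d_k\|\le1$, so $d_k$ takes finitely many values. Consider the tree of all finite sequences of these values that obey~\eqref{eq:window}. A non-root node $a$ has a parent $a^-$ and a last entry $d_a$. With $R=1536\eps/\Lambda$ and $e_{\rm root}=0$, we seek vectors satisfying
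\begin{equation}\label{eq:tree}
e_a=e_{a^-}+\delta(d_a-w_a),\quad\|e_a\|\le R,\quad\|w_a\|\le v .
\end{equation}
Given a solution, apply $w_a$ on $[k\delta,(k+1)\delta)$, where $a=(d_1,\dots,d_k)$. Apply zero at the root and off the tree. For an admissible disturbance and $t$ in this interval,
\[
e(t)=z(t)-\hat z_k+e_a+\int_t^{(k+1)\delta}w\,ds .
\]
Hence $\|e(t)\|\le R+3\delta$, which gives~\eqref{eq:goal}. By compactness, it suffices to solve~\eqref{eq:tree} on each finite truncation of the tree.

\textbf{Step 2: Separation.} Suppose some truncation has no solution. Then $(\delta d_a)_a$ lies outside the compact convex set of all $(e_a-e_{a^-}+\delta w_a)_a$ with $\|e_a\|\le R$ and $\|w_a\|\le v$. Strict separation gives vectors $P_a$, indexed by the non-root nodes, with
\[
\delta\sum_a\ip{P_a}{d_a}>R\sum_a\|P_a-P_a^+\|+v\delta\sum_a\|P_a\| .
\]
Here a superscript $+$ denotes the sum over the children of a node. Write $\mu_a=\|P_a\|$ and $P_a=\mu_ap_a$ with $\|p_a\|=1$. Define
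\begin{gather*}
\Bc=\sum_a\|P_a-P_a^+\|,\qquad\Tc=\delta\sum_a\mu_a,\\
\Lc=\delta\sum_a\mu_a\big(1-\ip{p_a}{d_a}\big).
\end{gather*}
The separation inequality becomes
\begin{equation}\label{eq:dual}
\eps\Tc>R\Bc+\Lc .
\end{equation}

\textbf{Step 3: Random paths.} We realize the $\mu_a$ as a flow of particles, with $\mu_{\rm root}=0$. At a child $a'$ of $a$ with $\mu_{a'}>0$, create particles of total mass $\mu_{a'}(1-\mu_a/\mu_a^+)_+$. A particle at $a$ dies with probability $(1-\mu_a^+/\mu_a)_+$. If it survives, it moves to the child $a'$ with probability $\mu_{a'}/\mu_a^+$. By induction on depth, the mass passing through $a$ is $\mu_a$. The mass created equals the mass that dies, which is $\sum_a(\mu_a-\mu_a^+)_+\le\Bc$. Hence $\sum_a|\mu_a-\mu_a^+|\le2\Bc$.

Give each particle a continuous path $X$ in the unit ball. At node $a$, the path rests at $p_a$ for time $\delta$. If the particle then dies, $X$ moves straight to $0$. If it survives, $X$ moves straight to $P_a^+/\mu_a^+$ and then follows a continuous martingale to $p_{a'}$. To obtain this martingale, select $a'$ as a function of a fresh Brownian motion on $[0,1]$, and take the conditional expectations of $p_{a'}$.

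From now on, totals are integrated over the particles. The total rest time is $\Tc$. Since $\|P_a^+\|\le\mu_a^+$, whenever $\mu_a^+>0$ we have
\[
\min\{\mu_a,\mu_a^+\}\Big\|\frac{P_a^+}{\mu_a^+}-p_a\Big\|\le\|P_a-P_a^+\|+|\mu_a-\mu_a^+| .
\]
So the straight segments, including those at death, have total length at most $4\Bc$.

\textbf{Step 4: A restless clock.} Run the clock at rate $1/64$ during rests, and freeze it during moves. Also freeze it whenever, for some $j\ge1$, the current level-$j$ episode has already accumulated rest time $T_j$. Then $X$ is restless.

We bound the rest time that the clock omits. Each rest lies within one episode of each level. Consider $T_j/\delta$ consecutive rests in a level-$j$ episode. Their positions $p_a$ are within $4r_j=\sqrt{T_j}/2$ of the first position, $p_*$. For unit vectors $p$, we have
\[
1-\ip p{d_a}=\tfrac12\|p-d_a\|^2+\tfrac12(1-\|d_a\|^2).
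\]
Since $\|d_a\|\le1$, it follows that
\[
1-\ip{p_*}{d_a}\le\|p_*-p_a\|^2+2\big(1-\ip{p_a}{d_a}\big).
\]
Summing over these rests and using~\eqref{eq:window} gives
\[
\delta\sum_a\big(1-\ip{p_a}{d_a}\big)\ge\tfrac12\big(\tfrac38-\tfrac14\big)T_j^2=T_j^2/16 .
\]
A level-$j$ episode with rest time $D$ contains $\lfloor D/T_j\rfloor$ disjoint groups of this kind. It causes at most $(D-T_j)_+\le T_j\lfloor D/T_j\rfloor$ rest time to be omitted. The total omitted time is therefore at most $\sum_j16\Lc/T_j\le\Lc/\eps$. Thus the total clock advance is at least $(\Tc-\Lc/\eps)/64$.

\textbf{Step 5: Contradiction.} Stop each path at the first end of a level-$M$ episode after the particle dies. Such an end exists, because the final segment has length $1>4r_M$. If $X_0$ is the start of an episode and $X_1$ its end, then
\[
\|\Delta\|^2=\|X_1\|^2-\|X_0\|^2-\int\ip{2X_0}{dX}.
\]
Sum~\eqref{eq:episode} over the level-$M$ episodes. The squared norms telescope to a nonpositive number, since the path starts on the unit sphere and stays in the ball. On each path we obtain
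\[
\frac\Lambda2\,(\text{clock advance})\le-\int\ip{g+2X_0}{dX}.
\]
The integrand is predictable and has norm at most $3$. The martingale portions therefore contribute zero in total, and the straight segments contribute at most $12\Bc$. Hence
\[
\frac\Lambda{128}\,(\Tc-\Lc/\eps)\le12\Bc .
\]
This says $\eps\Tc\le R\Bc+\Lc$, contradicting~\eqref{eq:dual}. We have proved~\eqref{eq:goal}.

\textbf{Step 6: Comparison with pairs.} Certificates with $q=T/(1+T)$ satisfy $q/T=1-q$. Every feasible point of~\eqref{eq:lp} then has objective at least $1-v=\eps$. Any family of at most two such certificates either violates Assumption~\ref{ass} or, by Theorem~\ref{thm:two}(ii), has radius at least $c\eps$. Thus $G_n(\Q,v)\ge c\Lambda$.

For (i), take $\Lambda=(\log m)/(C_1n)$. For (ii), take $\Lambda=(\log\log N)/(C_1n)$, so that $N\delta\ge1$. Add the certificates $(T,T/(1+T))$ at the remaining multiples of $\delta$ up to $N\delta$. This preserves both~\eqref{eq:goal} and the bound for pairs. Then rescale time so that $\delta$ becomes $\Delta t_d$. If either value of $\Lambda$ is below $1$, the trivial bound $G_n\ge1$ suffices.
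\end{proof}

\section{Examples}
Two analytic examples show that Theorem~\ref{thm:two}(ii) needs both the second horizon and the second dimension.

\subsubsection{One Horizon Is Not Enough}
Let $0<\delta<\eps<\frac12$ and $v=1-\eps$. Take the certificates $(\delta,\delta/(1+\delta))$ and $(1,\frac12)$. The first alone violates Assumption~\ref{ass}, so its radius is infinite. The second alone has radius $\frac12$, by~\eqref{eq:pulse} and Theorem~\ref{thm:two}(i). Together they give $\bar R=\eps$. In every dimension, the second horizon thus gains a factor of at least $1/(2\eps)$.

\subsubsection{Two Horizons Are Not Enough on the Line}
Let $v=1$, let $1/\eps\ge2$ be an integer, and take
\[
\Q=\{(\eps,\eps+\eps^2),\ (1,1+\eps^2),\ (1/\eps,1/\eps)\}.
\]
Cut an interval of length $h$ into pieces of length $1/\eps$, fewer than $1/\eps$ pieces of each of the lengths $1$ and $\eps$, and a remainder shorter than $\eps$. This shows that $|\int d|\le h+4\eps$ over that interval. For $n=1$, let $w$ be $e/\eps$ clipped to $[-1,1]$. During an excursion of $|e|$ above $\eps$, the compensator acts at full magnitude, so $|e|\le5\eps$.

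Each certificate is essential. Without the first, \eqref{eq:pulse} gives radius at least $1$. Without the second, the disturbance $d=1+\eps$ applied for time $1/(\eps+\eps^2)$ is admissible and forces an error of at least $\frac12$. Without the third, Assumption~\ref{ass} fails. Hence $G_1(\Q,1)\ge1/(10\eps)$, which is unbounded.

For this family, $\bar R=1/\eps$. The same three thresholds therefore certify a tube of radius $5\eps$ on the line, but no tube smaller than $c/\eps$ in the plane.

\section{Conclusion}
This paper determines, up to absolute constants, how much can be gained by bounding the integral score at more than two horizons. For fixed thresholds and Euclidean bounds in dimension $n\ge2$, the largest gain from $m$ horizons has order $1+(\log m)/n$. Two moving averages achieve the corresponding guarantee without a bound on the disturbance derivative. In dimension one, a third horizon can already give an unbounded gain.

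The constants in fixed dimension are not optimized, and the compensator in Theorem~\ref{thm:tight} is obtained nonconstructively. The lower bounds need not persist when a Lipschitz constant for $d$ is also known. Future work could treat that case, as well as the online selection of the two horizons while the thresholds adapt.

\begin{thebibliography}{99}
\bibitem{gibbs} I. Gibbs and E. Cand\`es, ``Adaptive conformal inference under distribution shift,'' in \emph{NeurIPS}, 2021.
\bibitem{angelopoulos} A. N. Angelopoulos, R. F. Barber, and S. Bates, ``Online conformal prediction with decaying step sizes,'' in \emph{ICML}, 2024.
\bibitem{dixit} A. Dixit, L. Lindemann, S. X. Wei, M. Cleaveland, G. J. Pappas, and J. W. Burdick, ``Adaptive conformal prediction for motion planning among dynamic agents,'' in \emph{L4DC}, 2023.
\bibitem{siocp} D. M. Cherenson and D. Panagou, ``Staggered integral online conformal prediction for safe dynamics adaptation with multi-step coverage guarantees,'' arXiv:2604.06058, 2026.
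\bibitem{elhalabi} L. El Halabi and A. Brandt, ``Adaptive conformal inference under delayed feedback: Coverage guarantees and a delay-to-memory diagnostic,'' arXiv:2609.07251, 2026.
\bibitem{he} S. He and Y. Yang, ``Conformal prediction for multi-step forecasting: Conditional coverage and sharp score calibration rates,'' arXiv:2611.12004, 2026.
\bibitem{calafiore} G. C. Calafiore, ``Conformal prediction and scenario optimization bridge: Discarded constraints and modular risk allocation,'' arXiv:2603.19396, 2026.
\bibitem{cruz} R. L. Cruz, ``A calculus for network delay, Part I: Network elements in isolation,'' \emph{IEEE Trans. Inf. Theory}, vol. 37, no. 1, 1991.
\bibitem{dbind} E. W. Knightly and H. Zhang, ``D-BIND: An accurate traffic model for providing QoS guarantees to VBR traffic,'' \emph{IEEE/ACM Trans. Netw.}, vol. 5, no. 2, 1997.
\bibitem{wrege} D. E. Wrege and J. Liebeherr, ``Video traffic characterization for multimedia networks with a deterministic service,'' in \emph{IEEE INFOCOM}, 1996.
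\bibitem{rote} G. Rote, ``Pursuit-evasion with imprecise target location,'' in \emph{ACM-SIAM SODA}, 2003.
\bibitem{klein} K. Klein and S. Suri, ``Trackability with imprecise localization,'' arXiv:1312.6573, 2013.
\bibitem{lifshits} M. Lifshits and E. Setterqvist, ``Energy of taut strings accompanying Wiener process,'' arXiv:1405.1651, 2014.
\bibitem{autran} A. Autran, ``Singular tracking of fractional Brownian motion under proportional costs,'' arXiv:2611.01727, 2026.
\bibitem{chung} K. L. Chung, ``On the maximum partial sums of sequences of independent random variables,'' \emph{Trans. Amer. Math. Soc.}, vol. 64, 1948.
\bibitem{chacon} R. V. Chacon and J. B. Walsh, ``One-dimensional potential embedding,'' in \emph{S\'eminaire de Probabilit\'es X}, Springer, 1976.
\bibitem{vovk} V. Vovk, ``Continuous-time trading and emergence of volatility,'' arXiv:0712.1483, 2007.
\end{thebibliography}
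\end{document}
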